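# Cluster-Specific Row and Column Covariances Do Not Change the Minimax Rate of Matrix Normal Mixtures of Size 2 × 3 or Larger

Claude

*Autonomous unpublished manuscript*

**Abstract:** Separable covariances are used in the clustering of matrix data because they have few parameters. We ask whether they also change the power of the sample size at which overlapping clusters can be learned. Consider mixtures of at most $G$ matrix normal distributions, each with its own unknown mean, row covariance and column covariance. The matrix size $p\times q$ and the bound $G$ are fixed, the parameters lie in a compact set, and no separation or minimum weight is assumed. If $\min(p,q)\ge2$ and $\max(p,q)\ge3$, we prove that the minimax Wasserstein error of the mixing distribution has order $n^{-1/(4G-2)}$ for every $G$. This is the rate for known covariances. The size condition is sharp: for vectors and for $2\times2$ matrices, with $G\ge2$, the error is at least of order $n^{-1/(4G)}$. Under the size condition, the global maximizer of the lasso-penalized likelihood over the compact set attains the optimal rate up to a logarithm when the tuning parameters are $O(\log n)$. The proof restricts the moment generating function to complex lines along which the Kronecker covariances agree to second order.

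**Keywords:** clustering; matrix normal distribution; minimax rate; mixing distribution; penalized likelihood

## 1. Introduction

Among the models for clustering images and other matrix data, the matrix normal mixture [2] gives each cluster a mean $M_j$, a row covariance $U_j$ and a column covariance $V_j$. Ref. [3] penalizes the means, Ref. [1] adds lasso penalties on both precision matrices, and Ref. [4] uses a group penalty. Ref. [1] compares its model with the ordinary Gaussian mixture by counting parameters, and states a $\sqrt n$ limit theorem at a fixed true mixture. Neither tells us what happens when clusters nearly coincide.

In that situation, unknown covariances are expensive for vector data. Ref. [5] shows that strongly identifiable one-parameter mixtures with at most $G$ components have minimax rate $n^{-1/(4G-2)}$. Ref. [7] obtains the same dependence on $n$ for multivariate Gaussian mixtures with known covariance. One unknown common variance already slows the univariate rate to $n^{-1/(4G)}$ [6]; Ref. [8] studies an unknown common covariance in higher dimensions. With two unequal variances, the error can be of order $n^{-1/12}$ when $G=2$ [9]. Refs. [10,11] determine pointwise exponents for overfitted location-scale mixtures, and Ref. [12] studies how minimax rates depend on separation.

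The cause is the heat equation, which lets a larger variance imitate a spread of the means. Matrix normal densities $f$ satisfy such an equation too:

$$
\frac{\partial f}{\partial U_{aa}}=\frac12\sum_{l,l'}V_{ll'}\frac{\partial^2f}{\partial M_{al}\,\partial M_{al'}}. \tag{1}
$$

Hence they are not strongly identifiable in the second order, and the theory of [5] does not apply. The closest earlier indication that covariance structure can help is Ref. [13]. It fits a symmetric two-component mixture to standard normal data, and shows that sharing one variance over several coordinates improves the error of EM from about $n^{-1/8}$ to about $n^{-1/4}$. We know of no earlier determination of the worst-case exponent for matrix normal mixtures with cluster-specific covariances.

In this paper, $p$, $q$ and $G$ are fixed and the parameters lie in a compact set. The main assumption is

$$
\min(p,q)\ge2,\qquad \max(p,q)\ge3. \tag{S}
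$$

The results are compared with earlier rates in Appendix A, Table A1. The contributions are as follows:

1. Under (S), the minimax rate is $n^{-1/(4G-2)}$ for every $G$, even when $G$ is much larger than $pq$. If $G_0$ groups of components are separated and have weights bounded below, the rate is $n^{-1/(4(G-G_0)+2)}$. These are the exponents of [5], in spite of (1).
2. Under (S), the global maximizer of the penalized likelihood of [1] over the compact set attains these rates up to a logarithm, provided that the tuning parameters are $O(\log n)$.
3. If (S) fails and $G\ge2$, the minimax rate without separation is strictly slower. In particular, $2\times2$ matrices are an exception.

Section 2 defines the model and states the results. Section 3 gives the examples behind the lower bounds, and Section 4 concludes. The upper bounds are proved in Appendices B and C.

## 2. Method

### 2.1. Matrix Normal Mixture Model

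Fix $\kappa\ge2$. A component is a distribution $N_{p,q}(M,U,V)$ with

$$
\|M\|_F\le\kappa,\qquad \kappa^{-1}I\preceq U\preceq\kappa I,\qquad \kappa^{-1}I\preceq V\preceq\kappa I. \tag{2}
$$

Its identifiable parameter is $\theta=(M,\Sigma)$ with $\Sigma=V\otimes U$. We give these parameters the Euclidean distance. Let $\mathcal P_G$ be the set of mixing distributions $\nu=\sum_{j=1}^G\pi_j\delta_{\theta_j}$, where zero weights and repeated atoms are allowed. The data $X_1,\dots,X_n$ are i.i.d. with density

$$
g_\nu(X)=\sum_{j=1}^G\pi_jf(X|\theta_j).
$$

Errors are measured by the Wasserstein distance $W_r$, where $W_r^r(\nu,\nu')$ is the minimum of $E\|\theta-\theta'\|^r$ over couplings of $\nu$ and $\nu'$. The loss therefore includes the weights, the means and the covariances.

Fix $0<\eta\le1/(2G)$. For $1\le G_0\le G$, let $\mathcal P_G(G_0)$ consist of those $\nu$ that have $G_0$ disjoint groups of atoms, each of total weight at least $\eta$, with atoms from different groups at distance at least $\eta$. Note that $\mathcal P_G(1)=\mathcal P_G$. The minimax risk is

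$$
R_n(G_0)=\inf_{\hat\nu}\ \sup_{\nu\in\mathcal P_G(G_0)}E_\nu W_1(\hat\nu,\nu).
$$

Let $m_\alpha(\nu)$ be the moment of $\mathrm{vec}(X)$ with multi-index $\alpha$ under $g_\nu$, and put

$$
\Delta_L(\nu,\nu')=\max_{|\alpha|\le L}|m_\alpha(\nu)-m_\alpha(\nu')|.
$$

The Hellinger distance is defined by $H^2(g,g')=1-\int\sqrt{gg'}$. Constants $c,C>0$ may depend on $p,q,G,\kappa,\eta$ only.

### 2.2. Penalized and Moment Estimators

The penalized estimator $\hat\nu$ is the mixing distribution of a global maximizer, over the weights and the set (2), of the criterion of [1]:

$$
\sum_{i=1}^n\log g_\nu(X_i)-\sum_{j=1}^G\left(\lambda_1|M_j|_1+\lambda_2|U_j^{-1}|_1+\lambda_3|V_j^{-1}|_1\right).
$$

The nonnegative tuning parameters may depend on the data, provided that $\lambda_1+\lambda_2+\lambda_3\le\lambda$ for a nonrandom $\lambda$. This covers cross-validation of the $\lambda_i$ over a fixed grid.

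The moment estimator $\tilde\nu$ minimizes $\max_{|\alpha|\le L}|m_\alpha(\nu)-\hat m_\alpha|$ over $\mathcal P_G$. Here $\hat m_\alpha$ is the sample moment and $L$ is given by Theorem 1. Neither estimator uses $G_0$ or $\eta$.

### 2.3. Asymptotic Theory

The main step is a deterministic inequality, proved in Appendix C.

**Theorem 1.** *Assume (S). There is an integer $L=L(p,q,G)$ such that, for $1\le G_0\le G$ and $r=2(G-G_0)+1$,*

$$
W_r^r(\nu,\nu')\le C\,\Delta_L(\nu,\nu')\qquad\text{for all }\nu\in\mathcal P_G(G_0),\ \nu'\in\mathcal P_G. \tag{3}
$$

The proof starts from the following observation. Let $x$ and $y$ be complex vectors with $x^TUx=0$ and $y^TVy=0$. For another pair $(U',V')$, the quadratic form of $V'\otimes U'$ at the matrix $xy^T$ equals

$$
\{x^T(U'-U)x\}\,\{y^T(V'-V)y\}.
$$

This is of second order in the change of parameters. Along lines in the direction $xy^T$, the moment generating function is therefore close to a sum of pure exponentials, as in a location mixture. The direction depends on $(U,V)$, so it has to be changed at every scale at which atoms cluster. Controlling these changes is the main work.

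Two parts of the argument follow earlier work. The use of Hilbert's basis theorem and semialgebraic geometry follows [14], where it yields an unspecified exponent. The tree of clusters follows [5].

**Corollary 1.** *Assume (S), and let $r=2(G-G_0)+1$ and $n\ge2$. Uniformly over $\nu\in\mathcal P_G(G_0)$,*

$$
E_\nu W_r(\tilde\nu,\nu)\le Cn^{-1/(2r)},\qquad E_\nu W_r(\hat\nu,\nu)\le C\left(\frac{\log n+\lambda}{n}\right)^{1/(2r)}.
$$

The proof is in Appendix B.

**Theorem 2.** *Let $n\ge2$.*

*(1) If (S) holds, then for $1\le G_0\le G$,*

$$
c\,n^{-1/(4(G-G_0)+2)}\le R_n(G_0)\le C\,n^{-1/(4(G-G_0)+2)}.
$$

*The lower bound holds even if all $U_j$ and $V_j$ are known to be identity matrices.*

*(2) If (S) fails and $G\ge2$, then $R_n(1)\ge c\,n^{-1/(4G)}$.*

**Proof.** The upper bound follows from Corollary 1 and $W_1\le W_r$. The lower bounds are proved in Section 3. $\square$

For example, with two possibly overlapping clusters, accuracy $w$ requires order $w^{-6}$ observations under (S). With unrestricted covariances, it requires at least order $w^{-12}$ [9].

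**Corollary 2.** *Consider tensor normal mixtures with a fixed number $k\ge3$ of modes, each of fixed size at least two, and cluster-specific mode covariances. Bound the means and the mode covariances as in (2). Then the rates in Theorem 2(1) hold, with constants depending also on the mode sizes.*

**Proof.** Merging modes $2,\dots,k$ gives a matrix normal submodel that satisfies (S), and (2) with $\kappa^k$ in place of $\kappa$. This gives the upper bound. The lower bound changes only one entry of the mean, so it applies without alteration. $\square$

## 3. Least Favorable Examples

Le Cam's two-point bound states that every estimator $\bar\nu$ satisfies

$$
E_\nu W_1(\bar\nu,\nu)+E_{\nu'}W_1(\bar\nu,\nu')\ge W_1(\nu,\nu')\left\{1-\sqrt{2n}\,H(g_\nu,g_{\nu'})\right\}. \tag{4}
$$

Thus, pairs with $W_1\ge c\varepsilon$ and $H\le C\varepsilon^k$ for all small $\varepsilon$ give a lower bound of order $n^{-1/(2k)}$. We use the following standard moment-matching estimate; see [6].

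**Lemma 1.** *Let $A$ be bounded with mean zero, and let $A'$ be bounded or standard normal. Suppose that their moments agree through order $k-1$. If $Z$ is an independent standard normal variable, the laws of $\varepsilon A+Z$ and $\varepsilon A'+Z$ have Hellinger distance $O(\varepsilon^k)$ as $\varepsilon\to0$.*

**Proof.** Let $g,g'$ be the two densities and $\phi$ the standard normal density. Jensen's inequality gives $g\ge\phi\exp(-\varepsilon^2EA^2/2)$. Expansion in Hermite polynomials then gives

$$
H^2\le C\int\frac{(g-g')^2}{\phi}=C\sum_{l\ge k}\frac{\varepsilon^{2l}(EA^l-EA'^l)^2}{l!}=O(\varepsilon^{2k}).\qquad\square
$$

Write $E_{ab}$ for the matrix units. Scenarios 1 and 2 adapt known constructions [5,6].

**Scenario 1: Known covariances.** Let $r=2(G-G_0)+1$. Give the integer $l\in\{0,\dots,r\}$ the weight $2^{1-r}\binom rl$. The even integers then carry the law of a variable $A$, and the odd integers the law of a variable $A'$. Translate both by the same amount so that $EA=0$. Each law has $G-G_0+1$ atoms. Their moments agree through order $r-1$, since the $r$th finite difference annihilates polynomials of lower degree.

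Start with $G_0$ equally weighted components having means $(l/G)E_{11}$, $0\le l<G_0$, and identity covariances. Replace the component at zero by the mixture with means $\varepsilon AE_{11}$ to get $\nu$, and by the mixture with means $\varepsilon A'E_{11}$ to get $\nu'$. For small $\varepsilon$, both lie in $\mathcal P_G(G_0)$ and $W_1(\nu,\nu')\ge\varepsilon/G_0$. Lemma 1 and the joint convexity of $H^2$ give $H\le C\varepsilon^r$. By (4), this proves the lower bound in Theorem 2(1).

In the remaining scenarios, $G\ge2$ and $A$ has the $G$-point Gauss–Hermite quadrature law. Its moments agree with the standard normal moments through order $2G-1$, and $E|A|>0$.

**Scenario 2: Vectors.** Let $p=1$; the case $q=1$ follows by transposition. Let $\nu$ have means $\varepsilon AE_{11}$ and identity covariances. Let $\nu'$ have one component, with mean zero, $U=1$ and $V=I+\varepsilon^2E_{11}$. Then $W_1\ge\varepsilon E|A|$, and $H\le C\varepsilon^{2G}$ by Lemma 1.

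**Scenario 3: $2\times2$ matrices.** Put $D=\mathrm{diag}(1,1+\varepsilon^2)$, and take

$$
\nu:\ M=\varepsilon AE_{12},\ U=D,\ V=I;\qquad\qquad \nu':\ M=\varepsilon AE_{21},\ U=I,\ V=D.
$$

Under either mixture the four entries of $X$ are independent. The diagonal entries have the same laws under both. Under $\nu$, the entry $X_{12}$ has the law of $\varepsilon A+Z$, and $X_{21}\sim N(0,1+\varepsilon^2)$. Under $\nu'$ these two laws are exchanged. Lemma 1 gives $H\le C\varepsilon^{2G}$. The Lipschitz function $|M_{12}|$ shows that $W_1\ge\varepsilon E|A|$.

Scenarios 2 and 3, with (4), prove Theorem 2(2).

## 4. Conclusions

For fixed matrix sizes satisfying (S) and a compact parameter set, unknown cluster-specific row and column covariances leave the minimax exponent of a Gaussian location mixture unchanged. This holds for any fixed number of clusters, and fails at every other matrix size when $G\ge2$. Separability thus improves the exponent of the sample size in addition to reducing the number of parameters.

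The proof does not give explicit values of $L$ or $C$, so it says nothing about growing $p$ and $q$. The likelihood result concerns a global maximizer, which the EM algorithm need not find. For $2\times2$ matrices we prove only a lower bound, and do not determine the exact exponent.

## Appendix A. A Comparative Overview Table

**Table A1.** Worst-case $W_1$ error in fixed dimension, with bounded parameters and no separation ($G\ge2$).

| Components | Covariances | Error | Source |
|---|---|---|---|
| Gaussian | Known | $n^{-1/(4G-2)}$ | [5–7] |
| Univariate Gaussian | Unknown, common | $n^{-1/(4G)}$ | [6] |
| Gaussian, $G=2$ | Unknown, cluster-specific | At least $n^{-1/12}$ | [9] |
| Matrix normal, under (S) | Unknown, cluster-specific | $n^{-1/(4G-2)}$ | Theorem 2(1) |
| Matrix normal, $2\times2$ | Unknown, cluster-specific | At least $n^{-1/(4G)}$ | Theorem 2(2) |

## Appendix B

**Proof of Corollary 1.** All moments are uniformly bounded on (2). By the definition of $\tilde\nu$,

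$$
E\Delta_L(\tilde\nu,\nu)\le2E\max_{|\alpha|\le L}|\hat m_\alpha-m_\alpha(\nu)|\le Cn^{-1/2}.
$$

Theorem 1 and Jensen's inequality give the first bound.

The Cauchy–Schwarz inequality gives $\Delta_L(\nu,\nu')\le CH(g_\nu,g_{\nu'})$. For the second bound it therefore suffices to show that

$$
EH^2(g_{\hat\nu},g_\nu)\le C(\log n+\lambda)/n. \tag{A1}
$$

The penalty lies between $0$ and $C\lambda$. Hence $\prod_ig_{\hat\nu}(X_i)/g_\nu(X_i)\ge e^{-C\lambda}$.

On the compact convex set of weights and triples (2), the mixture density at $X$ is Lipschitz in the parameters, with a constant $J(X)$ that is integrable in $X$. Cover this set by at most $n^C$ cells of diameter $n^{-2}$. Suppose that a cell contains a density $g$ with $H(g,g_\nu)\ge u$. Then $\bar g=g+n^{-2}J$ dominates every density in the cell, and

$$
\int\sqrt{\bar g\,g_\nu}\le1-u^2+C/n.
$$

Apply Markov's inequality to $\prod_i\{\bar g(X_i)/g_\nu(X_i)\}^{1/2}$ and sum over these cells. This gives

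$$
P\{H(g_{\hat\nu},g_\nu)\ge u\}\le n^C\exp(C\lambda+C-nu^2).
$$

Integrating the minimum of this bound and $1$ with respect to $u^2$ proves (A1). $\square$

## Appendix C

**Proof of Theorem 1.** By transposition, assume $p\ge3$ and $q\ge2$. For $p\times q$ matrices $t,t'$, write

$$
\Sigma(t,t')=\mathrm{tr}(t^TUt'V),\qquad Q_\theta(t)=\mathrm{tr}(M^Tt)+\tfrac12\Sigma(t,t).
$$

These expressions are extended to complex matrices without conjugation. The moment generating function of a component is $e^{Q_\theta}$.

We use the following fact.

**(I)** If the $\theta_i$ are distinct and the $P_i$ are nonzero real polynomials, then $\sum_iP_ie^{Q_{\theta_i}}$ is not identically zero.

To see this, restrict to a real line through the origin on which the exponents remain distinct and the polynomials remain nonzero. One term dominates at infinity. In particular, the moments of $g_\nu$ determine $\nu$.

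For a power series, the *order* in a variable is the smallest exponent with a nonzero coefficient, and that coefficient is the *leading coefficient*. The order of a matrix or tuple is the minimum over its entries. The zero series has order $\infty$.

### Appendix C.1. Reduction to an Analytic Arc

Represent $(\nu,\nu')$ by $2G$ weights and $2G$ triples $(M,U,V)$. Each difference $m_\alpha(\nu)-m_\alpha(\nu')$ is a polynomial in these coordinates. By Hilbert's basis theorem, there is an $L=L(p,q,G)$ such that the differences with $|\alpha|\le L$ generate the ideal of all of them.

Suppose that (3) fails for every $C$. Consider the set of coordinates and numbers $\sigma>0$ satisfying

$$
\nu\in\mathcal P_G(G_0),\qquad\nu'\in\mathcal P_G,\qquad\Delta_L(\nu,\nu')<\sigma W_r^r(\nu,\nu').
$$

This set is semialgebraic by the Tarski–Seidenberg theorem, since $W_r^r$ is the value of a finite linear program with semialgebraic data. By compactness, its closure contains a point with $\sigma=0$.

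The curve selection lemma ([15], Proposition 8.1.13) says that every point in the closure of a semialgebraic set is the value at $\varepsilon=0$ of a real analytic arc that lies in the set for small $\varepsilon>0$. We obtain weights and triples that are analytic in $\varepsilon$, with

$$
W_r>0,\qquad\Delta_L/W_r^r\to0\qquad(\varepsilon\downarrow0). \tag{A2}
$$

Merge atoms that coincide identically in $\varepsilon$, and delete those whose net weight is identically zero. Write

$$
\nu-\nu'=\sum_j\mu_j\delta_{\theta_j},\qquad F=\sum_j\mu_je^{Q_j},\qquad Q_j=Q_{\theta_j},\qquad\mu(B)=\sum_{j\in B}\mu_j.
$$

The coefficients of $F$ as a series in $t$ are the moment differences divided by $\alpha!$. By (I), $d=\mathrm{ord}_\varepsilon F$ is finite. By the choice of $L$, we have $\Delta_L\asymp\varepsilon^d$, and (A2) implies $d\ge1$. We shall contradict (A2) by proving that $W_r^r=O(\varepsilon^d)$.

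### Appendix C.2. Separating the Limit Clusters

Call a class of indices with the same $\theta_j(0)$ a *limit cluster*. Since $d\ge1$, fact (I) shows that $\nu$ and $\nu'$ agree at $\varepsilon=0$. Their common limit lies in $\mathcal P_G(G_0)$, so it has at least $G_0$ atoms of positive weight. Each of these is the limit of at least one atom of $\nu$ and one atom of $\nu'$. Every limit cluster $K$ therefore satisfies

$$
|K|\le2G-2(G_0-1)=r+1. \tag{A3}
$$

For each nonempty subset $B$ of a limit cluster, fix a base index $b=b(B)\in B$ and put

$$
\Phi_B(t)=\sum_{j\in B}\mu_j\exp\{Q_j(t)-Q_b(t)\}.
$$

Each exponent is divisible by $\varepsilon$ and has degree at most two in $t$. Hence the coefficient of $\varepsilon^k$ in $\Phi_B$ is a polynomial in $t$ of degree at most $2k$.

Now $F=\sum_Ke^{Q_{b(K)}}\Phi_K$. By (I), the leading terms of different limit clusters cannot cancel. Consequently,

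$$
\mathrm{ord}_\varepsilon\Phi_K\ge d\quad\text{for every }K. \tag{A4}
$$

Taking $t=0$ gives $\mu(K)=O(\varepsilon^d)$. In Appendices C.3 and C.4 we fix one limit cluster $K$ with at least two elements.

### Appendix C.3. Choosing the Null Directions

**Lemma A1.** *Let $p\ge3$ and $q\ge2$. Given finitely many nonzero real $p\times q$ matrices $A$, there are $x\in\mathbb C^p$ and $y\in\mathbb C^q$ such that $x^Tx=y^Ty=0$ and $x^TAy\ne0$ for every $A$.*

**Proof.** Choose a real unit vector $y_1$ with $Ay_1\ne0$ for every $A$. Choose a real unit vector $y_2\perp y_1$, and set $y=y_1+\mathrm iy_2$. Then $y^Ty=0$.

Choose a real orthogonal matrix $O$ whose first column is orthogonal to none of the vectors $Ay_1$. For $u\in\mathbb C$, put

$$
x=O\,(1-u^2,\ \mathrm i(1+u^2),\ 2u,\ 0,\dots,0)^T.
$$

Then $x^Tx=0$. The three polynomials in $u$ are linearly independent, and the first entry of $O^TAy$ is nonzero. Thus each $x^TAy$ is a nonzero polynomial in $u$. Take $u$ outside their finitely many roots. $\square$

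Rescale each pair $(U_j,V_j)$ so that $(U_j)_{11}=1$, leaving $\Sigma_j$ unchanged. Then $U_j$, $V_j$ and their inverse square roots are analytic functions of $\Sigma_j$. Let $U_0,V_0$ be their common values on $K$ at $\varepsilon=0$.

For each pair $i\ne j$ in $K$, list the following matrices:

- the leading coefficient of $M_i-M_j$, if this difference is nonzero;
- one nonzero row of the leading coefficient of $\Sigma_i-\Sigma_j$, arranged as a $p\times q$ matrix, if this difference is nonzero.

Multiply each listed matrix by $U_0^{-1/2}$ on the left and by $V_0^{-1/2}$ on the right, and apply Lemma A1. For $b\in K$, define

$$
v_b=U_b^{-1/2}xy^TV_b^{-1/2}.
$$

For all $i,j,b\in K$, the orders in $\varepsilon$ have three properties.

**(N1)** $\mathrm{ord}(v_j-v_b)\ge\mathrm{ord}(\Sigma_j-\Sigma_b)$.

**(N2)** $\Sigma_b(v_b,v_b)=0$, and $\mathrm{ord}\,\Sigma_j(v_b,v_b)\ge2\,\mathrm{ord}(\Sigma_j-\Sigma_b)$.

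**(N3)** The scalar $\mathrm{tr}\{(M_i-M_j)^Tv_b\}$ has the same order as $M_i-M_j$. The linear form $t\mapsto(\Sigma_i-\Sigma_j)(t,v_b)$ has the same order as $\Sigma_i-\Sigma_j$.

Property (N1) follows from analyticity. Property (N3) follows from the choice of $x,y$, because $v_b(0)=U_0^{-1/2}xy^TV_0^{-1/2}$. For (N2), use $x^Tx=y^Ty=0$ to write

$$
\Sigma_j(v_b,v_b)=\{x^TU_b^{-1/2}(U_j-U_b)U_b^{-1/2}x\}\,\{y^TV_b^{-1/2}(V_j-V_b)V_b^{-1/2}y\}.
$$

### Appendix C.4. Induction over the Scales

Set $h=2d+1\ge3$ and substitute $\varepsilon=\xi^h$. For $i,j\in K$, define

$$
e(i,j)=\min\{\mathrm{ord}_\xi(M_i-M_j),\ \mathrm{ord}_\xi(\Sigma_i-\Sigma_j)-1\}.
$$

For $i\ne j$, we have

$$
2\le e(i,j)\le h\,\mathrm{ord}_\varepsilon(\theta_i-\theta_j)<\infty. \tag{A5}
$$

Also, $e(i,k)\ge\min\{e(i,j),e(j,k)\}$.

For $B\subseteq K$, put $e(B)=\min_{i,j\in B}e(i,j)$, which is infinite for a singleton. If $|B|\ge2$, the equivalence classes of the relation $e(i,j)>e(B)$ are the *children* of $B$. There are at least two of them. Starting from $K$, this gives a tree whose leaves are singletons.

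Let $B$ be a node with base index $b$, and let $\tau$ be a $p\times q$ matrix of indeterminates. For $j\in B$, expand

$$
(Q_j-Q_b)(\xi^{-1}\tau+zv_b)=a_j+\beta_jz+\tfrac12\gamma_jz^2,
$$

where

$$
\begin{aligned}
a_j&=(Q_j-Q_b)(\xi^{-1}\tau),\\
\beta_j&=\mathrm{tr}\{(M_j-M_b)^Tv_b\}+\xi^{-1}(\Sigma_j-\Sigma_b)(\tau,v_b),\\
\gamma_j&=\Sigma_j(v_b,v_b).
\end{aligned}
$$

Note that $\beta_b=0$. By (N2) and (N3),

$$
\mathrm{ord}_\xi a_j\ge e(j,b)-1\ge1,\qquad\mathrm{ord}_\xi(\beta_i-\beta_j)=e(i,j),\qquad\mathrm{ord}_\xi\gamma_j\ge2e(j,b)+2. \tag{A6}
$$

The two parts of $\beta_i-\beta_j$ cannot cancel, because one is constant in $\tau$ and the other is linear in $\tau$.

For an integer $s$ with $1\le s\le e(B)$, define

$$
\Psi_{B,s}(\tau,\zeta)=\Phi_B(\xi^{-1}\tau+\xi^{-s}\zeta v_b)=\sum_{k\ge0}f_k\,\xi^{-sk}\zeta^k.
$$

By (A6), all the exponents in this expression lie in the ideal $(\xi,\zeta)$ of the formal power series ring $\mathbb C[\tau][[\xi,\zeta]]$. Hence $\Psi_{B,s}$ is a well-defined element of that ring. The coefficients $f_k\in\mathbb C[\tau][[\xi]]$ depend on $B$ but not on $s$. Put

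$$
\omega_B(s)=\mathrm{ord}_\xi\Psi_{B,s}=\min_k\{\mathrm{ord}_\xi f_k-sk\}.
$$

**Lemma A2.** *For every node $B$, the following statements hold.*

*(a) If $1\le s<e(B)$, then $\Psi_{B,s}\ne0$, and its leading coefficient in $\xi$ is a polynomial in $(\tau,\zeta)$ of degree less than $|B|$ in $\zeta$.*

*(b) If $|B|\ge2$, then $\omega_B(e(B))=\min_{B'}\omega_{B'}(e(B))$, where $B'$ runs over the children of $B$.*

*(c) If $|B|\ge2$ and $1\le s\le e(B)$, then $\omega_B(e(B))\ge\omega_B(s)-(|B|-1)(e(B)-s)$.*

**Proof.** We use induction on $|B|$. For a singleton, $\Psi_{B,s}=\mu_b\ne0$, and (a) holds.

Let $|B|\ge2$ and $e=e(B)$. Let $B'$ be a child, with base index $b'$. Changing the base direction gives

$$
\xi^{-1}\tau+\xi^{-e}\zeta v_b=\xi^{-1}\tau'+\xi^{-e}\zeta v_{b'},\qquad\tau'=\tau+\xi^{1-e}\zeta(v_b-v_{b'}).
$$

By (N1), $\mathrm{ord}_\xi(v_b-v_{b'})\ge e+1$, so $\tau'=\tau+O(\xi^2)$. Substituting $\tau'$ for $\tau$ therefore changes neither the $\xi$-order nor the leading coefficient of a series in $\mathbb C[\tau][[\xi,\zeta]]$.

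Next, (A6) gives

$$
(Q_{b'}-Q_b)(\xi^{-1}\tau+\xi^{-e}\zeta v_b)=\bar\beta_{B'}\zeta+O(\xi),
$$

where $\bar\beta_{B'}\in\mathbb C[\tau]$ is the coefficient of $\xi^e$ in $\beta_{b'}$. The base indices $b',b''$ of two different children satisfy $e(b',b'')=e$. By (A6), the polynomials $\bar\beta_{B'}$ are distinct.

Since $e<e(B')$, the induction hypothesis (a) applies to $\Psi_{B',e}$. Splitting $\Phi_B$ over the children, we obtain

$$
\Psi_{B,e}=\sum_{B'}\xi^{\omega_{B'}(e)}\left\{P_{B'}(\tau,\zeta)\exp(\bar\beta_{B'}\zeta)+O(\xi)\right\}, \tag{A7}
$$

where each $P_{B'}$ is a nonzero polynomial of degree less than $|B'|$ in $\zeta$.

Let $\omega=\min_{B'}\omega_{B'}(e)$. The coefficient of $\xi^\omega$ in (A7) is the sum of $P_{B'}\exp(\bar\beta_{B'}\zeta)$ over the children attaining this minimum. Choose a numerical value of $\tau$ at which the $\bar\beta_{B'}$ remain distinct and the $P_{B'}$ remain nonzero polynomials in $\zeta$. The sum is then a nonzero function of $\zeta$, and it is annihilated by

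$$
\prod_{B'}(\partial_\zeta-\bar\beta_{B'})^{|B'|}.
$$

This differential operator has order $|B|$. By uniqueness for linear differential equations, the sum has a nonzero Taylor coefficient at $\zeta=0$ of some index $k_0\le|B|-1$. Thus

$$
\omega_B(e)=\omega,\qquad\mathrm{ord}_\xi f_{k_0}-ek_0=\omega.
$$

The first equality is (b). The second gives $\omega_B(s)\le\omega+k_0(e-s)$, which implies (c).

Finally, let $s<e$ and $k>k_0$. Then

$$
\mathrm{ord}_\xi f_k-sk\ge\omega+k(e-s)>\omega+k_0(e-s)\ge\omega_B(s).
$$

No power $\zeta^k$ with $k>k_0$ occurs in the leading coefficient of $\Psi_{B,s}$. This proves (a). $\square$

We now descend the tree. Recall that the coefficient of $\varepsilon^k$ in $\Phi_K$ has degree at most $2k$ in $t$, and vanishes for $k<d$ by (A4). Substituting $\varepsilon=\xi^h$ and $t=\xi^{-1}(\tau+\zeta v_{b(K)})$ gives

$$
\omega_K(1)\ge(h-2)d.
$$

Let $B\ne K$ be a node, with parent $B^+$. Apply (c) and (b) alternately along the path from $K$ to $B$. By (A3), every factor in (c) is at most $r$, and the increments of $e(\cdot)$ telescope. We get

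$$
\omega_B(e(B^+))\ge(h-2)d-r\,e(B^+).
$$

Setting $\tau=0$ and $\zeta=0$ in $\Psi_{B,s}$ gives $\mu(B)$. Hence $h\,\mathrm{ord}_\varepsilon\mu(B)\ge\omega_B(e(B^+))$.

Put $\rho=\min_{i,j\in B^+}\mathrm{ord}_\varepsilon(\theta_i-\theta_j)$. By (A5), $e(B^+)\le h\rho$. Therefore

$$
\mathrm{ord}_\varepsilon\mu(B)+r\rho\ge d-2d/h>d-1.
$$

The left side is an integer or is infinite, so it is at least $d$. The atoms indexed by $B^+$ have diameter $O(\varepsilon^\rho)$, and we conclude that

$$
|\mu(B)|\,\mathrm{diam}(B^+)^r=O(\varepsilon^d). \tag{A8}
$$

### Appendix C.5. The Transport Bound

Join the trees of all limit clusters under one root. The root has bounded diameter and $\mu(K)=O(\varepsilon^d)$, so (A8) also holds when $B$ is a limit cluster.

For fixed small $\varepsilon>0$, construct a coupling of $\nu$ and $\nu'$ as follows. First match their common mass at each atom. Then work from the leaves to the root, matching as much of the remaining mass as possible inside each node.

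After a node $B$ has been processed, its unmatched mass is $|\mu(B)|$, and all of it belongs to one of the two measures. The mass matched at a parent is thus at most the sum of $|\mu(B)|$ over its children, and it moves no farther than the diameter of the parent. Nothing remains at the root. By (A8),

$$
W_r^r(\nu,\nu')\le\sum_{B\ne\mathrm{root}}|\mu(B)|\,\mathrm{diam}(B^+)^r=O(\varepsilon^d).
$$

Since $\Delta_L\asymp\varepsilon^d$, this contradicts (A2) and proves Theorem 1. $\square$

## References

1. Heo, J.; Baek, J. A penalized matrix normal mixture model for clustering matrix data. *Entropy* **2021**, *23*, 1249.
2. Viroli, C. Finite mixtures of matrix normal distributions for classifying three-way data. *Stat. Comput.* **2011**, *21*, 511–522.
3. Gao, X.; Shen, W.; Zhang, L.; Hu, J.; Fortin, N.; Frostig, R.; Ombao, H. Regularized matrix data clustering and its application to image analysis. *Biometrics* **2021**, *77*, 890–902.
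4. Cappozzo, A.; Casa, A.; Fop, M. Sparse model-based clustering of three-way data via lasso-type penalties. *arXiv* **2023**, arXiv:2307.10673.
5. Heinrich, P.; Kahn, J. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Stat.* **2018**, *46*, 2844–2870.
6. Wu, Y.; Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* **2020**, *48*, 1981–2007.
7. Doss, N.; Wu, Y.; Yang, P.; Zhou, H.H. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Stat.* **2023**, *51*, 62–95.
8. Bui, Q.D. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. *arXiv* **2026**, arXiv:2611.36146.
9. Hardt, M.; Price, E. Tight bounds for learning a mixture of two Gaussians. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015; pp. 753–760.
10. Ho, N.; Nguyen, X. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Stat.* **2016**, *44*, 2726–2755.
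11. Zhang, Y.; Zhang, Q. Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. *arXiv* **2026**, arXiv:2610.27265.
12. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. Preprint, arXiv:2612.46005.
13. Dwivedi, R.; Ho, N.; Khamaru, K.; Wainwright, M.J.; Jordan, M.I.; Yu, B. Sharp analysis of expectation-maximization for weakly identifiable models. In *Proceedings of AISTATS*, PMLR 108, 2020.
14. Belkin, M.; Sinha, K. Polynomial learning of distribution families. In *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*, 2010; pp. 103–112.
15. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, Germany, 1998.
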